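# On Network Size and Random Excitation in Data-Driven Control: Approximating Undirected Networks of Bounded Weighted Degree from Polylogarithmic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a network of $N$ actuated agents, Willems' fundamental lemma needs a number of samples at least proportional to $N$. We show that exponentially less data suffices if a fixed error in operator norm is allowed. We assume that the network is undirected, that its Markov parameters have bounded absolute row sums, and that the measurements are exact or nearly exact. The graph may be unknown and dense. First, we construct a random open-loop input for which $O(\log^3N)$ experiments from rest predict, with high probability, the response to every input over a fixed horizon. A bound on the degree of the minimal polynomial, or on the growth rate, reduces these experiments to one trajectory with unknown initial state. Second, we prove that polynomially many samples are necessary if the input is deterministic, if it is Gaussian white noise, or if the network is directed. Moreover, consider synchronizing sufficiently unstable identical agents over an unknown graph whose nonzero Laplacian eigenvalues lie in a known interval. A randomized controller achieves overshoot $\exp(O(\log^3N))$, whereas every deterministic controller incurs $\exp(\Omega(\sqrt N))$ in the worst case.

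## I. Introduction

Data-driven control replaces the model of a linear time-invariant (LTI) system by measured trajectories. Consider

$$
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t, \tag{1}
$$

where $u_t\in\mathbb R^{Nm}$ and $y_t\in\mathbb R^{Np}$ stack the inputs and outputs of $N$ agents, and the state has any finite dimension. By Willems' fundamental lemma [1], the columns of a Hankel matrix of data span all length-$L$ trajectories, provided that (1) is controllable and the input is sufficiently exciting. Yu et al. [2] removed controllability for online data. They also lowered the order of excitation to $\delta+L$, where $\delta$ bounds the degree of the minimal polynomial of $A$. For identical decoupled agents, this order does not depend on $N$.

The amount of data still does, because excitation of order $\delta+L$ takes at least $Nm(\delta+L)$ samples. Online experiment design shortens the experiment [3], but a Hankel matrix with fewer than $NmL$ columns always misses some input direction entirely. This raises two questions. Can a network with an unknown graph be predicted from far fewer samples than it has agents? If so, which inputs achieve this?

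Existing reductions of the data use a known topology [4], [5] or a sparse one [6], [7]. They do not cover a graph with order $N^2$ unknown weights. The closest result we know is due to Jambulapati, Shiragur and Sidford [8]. They recover Laplacians and related matrices, to multiplicative accuracy, from polylogarithmically many *adaptive* matrix–vector products. Applied to (1), that approach would compute each experiment from earlier outcomes, separately for each unknown matrix. The fundamental lemma instead fixes one input beforehand. Graph sketches [9] are fixed beforehand, but they sample individual edges, which a physical input cannot do. For weighted graphs, a lower bound in [10] excludes multiplicative accuracy from polylogarithmically many non-adaptive products.

We answer both questions for additive accuracy in operator norm. For undirected networks of bounded weighted degree with nearly exact measurements, $O(\log^3N)$ random open-loop experiments suffice at any fixed accuracy and horizon. In the online setting of [2], this replaces the factor $N$ in the data length by $\log^3N$. The input is unusual, since its amplitudes differ between agents by factors of up to $N$. We show that deterministic inputs need order $N$ samples, even with online design, and that Gaussian white noise needs at least order $\sqrt{N/\log N}$. These results concern scaling in $N$; our constants are large and have not been optimized.

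Section II states the results. Section III applies them to predictive control and synchronization, and Section IV concludes. The proofs are in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|M\|_\infty=\max_i\sum_j|M_{ij}|$. We write $e_i$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, and $\Pi_0=I-\mathbf 1\mathbf 1^\top/N$. The symbols $\otimes$ and $M^+$ denote the Kronecker product and the pseudoinverse. The inequality $|X|\le P$ is entrywise, and it implies $\|X\|\le\|P\|$. A Laplacian is a symmetric matrix with nonpositive off-diagonal entries and zero row sums.

## II. Prediction from polylogarithmic data

Let $M_0=D$ and $M_k=CA^{k-1}B$ be the Markov parameters of (1). For an output channel $a\le p$ and an input channel $b\le m$, let

$$
M_k^{ab}=(I_N\otimes e_a^\top)M_k(I_N\otimes e_b)\in\mathbb R^{N\times N}.
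$$

Its $(i,j)$ entry is the effect of agent $j$ on agent $i$ after $k$ steps.

**Definition 1.** System (1) is *undirected* if every $M_k^{ab}$ is symmetric. It has *weighted degree at most $\beta$ over horizon $L$* if $\|M_k^{ab}\|_\infty\le\beta$ for all $a,b$ and all $k<L$.

As an example, let $A=I_N\otimes A_0+W\otimes A_1$ with $W$ symmetric, and let $B,C,D$ have the same form. Each $M_k^{ab}$ is then a polynomial in $W$. The system is therefore undirected, and $\beta$ depends only on $L$, the agent matrices and $\|W\|_\infty$. This includes the multi-agent model of [2] when each agent reports a weighted sum of its relative measurements over an undirected graph. Reciprocal systems, whose transfer matrix is symmetric, are also undirected, with $m=p=1$. Their agents need not be identical.

**Definition 2.** A *batch* with $n_g$ groups and $n_r$ rounds is the following random list of $n_gn_r$ vectors, called probes. Draw independent labels $U_1,\dots,U_N$ uniformly from $[0,1]$, and put $\omega_j=\max\{U_j,1/N\}$. In each round, independently give each agent $j$ a uniform sign $\sigma_j$ and a uniformly chosen group. Each group yields the probe $z\in[-1,1]^N$ with

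$$
z_j=\frac{\sigma_j}{N\omega_j}\quad\text{for members of the group},\qquad z_j=0\quad\text{otherwise}.
$$

The following theorem is our main result.

**Theorem 1.** *Let $\varepsilon,\alpha\in(0,1/2]$. There is a list of*

$$
\tau=O\!\left(\varepsilon^{-6}\log^3\frac{NmpL}{\varepsilon\alpha}\right) \tag{2}
$$

*probes, formed from three independent batches, with the following property. Let (1) be undirected, with weighted degree at most a known $\beta$ over horizon $L$. For each probe $z$ and input channel $b$, start from rest, apply $u_0=z\otimes e_b$ followed by zeros, and record $y_0,\dots,y_{L-1}$. From these data, a polynomial-time estimator returns matrices that satisfy, with probability at least $1-\alpha$,*

$$
\|\hat M_k^{ab}-M_k^{ab}\|\le\varepsilon\beta\qquad\text{for all }a,b\text{ and }k<L. \tag{3}
$$

*This remains true if each recorded entry has an error of at most $\beta/(N\tau)$, chosen as any function of the system and the probes applied so far. The constant in (2) is absolute.*

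*Proof.* See the Appendix.

**Remark 1.** A batch reveals column $j$ of an unknown matrix with precision proportional to $\omega_j$. Entries of size $h$ are thus seen only in a fraction of the columns proportional to $h$, so most entries of a dense matrix are never resolved. By symmetry, however, the visible columns determine approximately the *cube* of the layer of entries of size $h$. The estimator takes a cube root for each layer and adds the results. The column estimates combine CountSketch [11] with precision sampling [12], and the cube is estimated by sampled matrix multiplication [13].

Since (3) is an operator norm bound, it covers all future inputs at once, including those computed from the data. Restarting a network from rest may be impractical. The minimal polynomial removes this requirement, in the spirit of [2].

**Corollary 1.** *Let (1) be as in Theorem 1, with exact outputs and an arbitrary unknown initial state. Let $\delta$ be a known bound on the degree of the minimal polynomial of $A$. There is a random open-loop input, with entries in $[-1,1]$ and length*

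$$
T\le(\delta+1)(m\tau+2),
$$

*whose data yield a predictor with the following property. With probability at least $1-\alpha$, for every input $\bar u$ on $[T,T+L-1]$, the predicted and true outputs on that interval satisfy*

$$
\|\hat y-\bar y\|\le L\sqrt{mp}\,\beta\varepsilon\,\|\bar u\|. \tag{4}
$$

*Proof.* See the Appendix.

Corollary 1 needs no controllability, observability or stability. If $A=I_N\otimes\bar A$ with $\bar A\in\mathbb R^{\bar n\times\bar n}$, we may take $\delta=\bar n$, and $T=O(\log^3N)$. For physically coupled agents, $\delta$ can be of order $N$. A growth bound can then take its place.

**Corollary 2.** *Let (1) be undirected, with exact outputs. Suppose that, for known $c,g\ge1$ and $\rho>0$,*

$$
\|M_k^{ab}\|_\infty\le cg^k,\qquad \|M_k\|\le c\rho^k,\qquad \|CA^kx_0\|\le c\sqrt N\rho^k
$$

*for all $k\ge0$. Fix $\lambda>\rho$ and $\varepsilon,\alpha\in(0,1/2]$. One random open-loop trajectory of length $O(\log^4(N/\alpha))$, with input entries bounded by $\lambda^t$, yields an estimate of $G(z)=\sum_kM_kz^{-k}$ satisfying*

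$$
\max_{|z|=\lambda}\|\hat G(z)-G(z)\|\le\varepsilon
$$

*with probability at least $1-\alpha$. The implied constant depends only on $c,g,\rho,\lambda,m,p,\varepsilon$.*

*Proof.* See the Appendix.

If $\rho<1$, the choice $\lambda=1$ gives identification in $H_\infty$ with bounded inputs.

The next theorem shows that both the input and the symmetry matter, even for static networks.

**Theorem 2.** *Let $N$ be even and sufficiently large, and observe $T$ exact samples of $y_t=Mu_t$, where $M\in\mathbb R^{N\times N}$. In each case below, for every estimator there is an $M$ in the stated class such that $\|\hat M-M\|>1/40$ with probability at least $1/2$.*

1. *The inputs are deterministic functions of past outputs, $M$ is a Laplacian with $\|M\|_\infty\le1$, and $T<N/2$.*
2. *The inputs are independent standard Gaussian vectors, $M$ is symmetric with $\|M\|_\infty\le1$, and $T\le\frac1{64}\sqrt{N/\log N}$.*
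3. *The inputs are chosen by any randomized adaptive rule, $M$ is nonnegative with row and column sums at most one but need not be symmetric, and $T\le N/2$.*

*Proof.* See the Appendix.

By the first case, no short input works for all undirected networks simultaneously. The guarantee of Theorem 1 holds for each fixed network, and this order of quantifiers cannot be reversed.

## III. Applications

We give two consequences for control.

### A. Online predictive control

Data-enabled predictive control [14] optimizes over trajectories predicted from data. At time $T$, consider

$$
\min_{\bar u\in\mathbb U}\ J(\bar u)=\|\bar y-r\|^2+\gamma^2\|\bar u\|^2, \tag{5}
$$

where $r$ is a reference, $\gamma>0$, and $\mathbb U$ is any nonempty closed set of length-$L$ inputs. Let $\hat u$ minimize the cost $\hat J$ obtained by replacing $\bar y$ with the prediction of Corollary 1.

Put $\epsilon_0=L\sqrt{mp}\,\beta\varepsilon/\gamma$. When (4) holds, the triangle inequality gives

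$$
\big|J(\bar u)^{1/2}-\hat J(\bar u)^{1/2}\big|\le\epsilon_0\gamma\|\bar u\|\le\epsilon_0\min\{J(\bar u),\hat J(\bar u)\}^{1/2}.
$$

Using this at $\hat u$ and at a minimizer of (5), we obtain

$$
J(\hat u)\le(1+\epsilon_0)^4\min_{\mathbb U}J.
$$

Thus, for fixed $m,p,L,\beta,\gamma$, an online trajectory of length $O(\delta\log^3N)$ solves (5) within any prescribed factor greater than one, with high probability. The exact equivalence in [2] also covers output constraints, but it needs at least $Nm(\delta+L)$ samples.

### B. Synchronization over an unknown graph

Consider identical agents with relative measurements,

$$
x_{t+1}=(I_N\otimes\bar A)x_t+(I_N\otimes\bar B)u_t,\qquad y_t=(W\otimes I)x_t. \tag{6}
$$

Here $(\bar A,\bar B)$ is stabilizable and $\bar B\ne0$. The matrix $W$ is the Laplacian of a connected graph, with nonzero eigenvalues in $[a,b]$, where $0<a<b$. The aim is to drive the disagreement $d_t=(\Pi_0\otimes I)x_t$ to zero. With a common static gain, the ratio $b/a$ limits the instability that can be tolerated [15]. We allow any centralized causal controller that knows $\bar A,\bar B,a,b,N$, but not $W$.

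**Theorem 3.** *The following statements hold, with constants depending only on $\bar A,\bar B,a,b$.*

1. *There are $c_1>0$ and $\theta<1$ such that, for each $N\ge2$, a randomized controller achieves the following. For every such $W$ and every $x_0$, with probability at least $1-1/N$,*
$$
\|d_t\|\le e^{c_1\log^3N}\theta^t\|d_0\|\qquad\text{for all }t.
$$
2. *Suppose that the spectral radius of $\bar A$ exceeds $(\sqrt b+\sqrt a)/(\sqrt b-\sqrt a)$. There is $c_2>0$ such that, for all large $N$ and every deterministic controller, some such $W$ and some $x_0$ give*
$$
\sup_t\|d_t\|\ge e^{c_2\sqrt N}\|d_0\|>0.
$$

*Proof.* See the Appendix.

The threshold in the second statement is the classical gain margin bound for a scalar plant; see [16]. For unstructured systems, an exponential start-up cost is unavoidable for randomized and deterministic controllers alike [17]. Theorem 3 shows that the two classes separate on graphs. The adaptive method of [8] could also be used for the first statement, with its own logarithmic factors.

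## IV. Conclusions

For undirected networks of bounded weighted degree with nearly exact measurements, polylogarithmically many open-loop experiments give any fixed prediction accuracy over a fixed horizon. Neither deterministic inputs nor Gaussian white noise achieve this. We have not determined the optimal exponents in (2). Measurement noise at a level independent of $N$ is also outside our results.

## Appendix

**Concentration inequalities.** We use the following standard bounds. The last three follow from [18, Thms. 1.6, 1.1 and 1.2].

- **(C1)** If $Y$ is a sum of independent variables in $[0,b]$, each of the events $Y\ge2\mathbb EY+t$ and $Y\le\frac12\mathbb EY-t$ has probability at most $e^{-t/b}$.
- **(C2)** Let $Z_j$ be independent centered matrices with both dimensions at most $N$ and $\|Z_j\|\le b$. If $\sum\mathbb EZ_jZ_j^\top$ and $\sum\mathbb EZ_j^\top Z_j$ have norm at most $v$, then $\Pr(\|\sum Z_j\|\ge t)\le2N\exp(-t^2/(2v+2bt/3))$.
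- **(C3)** Let $Z_j\succeq0$ be independent matrices of size $n$, with $\|Z_j\|\le b$ and $\sum\mathbb EZ_j=\mu I$. Then $\sum Z_j\succeq\frac\mu2I$ with probability at least $1-ne^{-\mu/(8b)}$.
- **(C4)** For symmetric $N\times N$ matrices $E_j$ and independent standard Gaussians $g_j$, we have $\Pr(\|\sum g_jE_j\|\ge t)\le2N\exp(-t^2/(2\|\sum E_j^2\|))$.

We also use a rounding fact familiar from [19].

- **(V)** For any $k$ vectors in $\mathbb R^n$, some $v\in[-1,1]^n$ is orthogonal to all of them and has $\|v\|^2\ge n-k$. Indeed, a vertex of the polytope of such orthogonal vectors has at least $n-k$ coordinates equal to $\pm1$.

### Proof of Theorem 1

The data contain $M_k^{ab}z$ for every probe $z$. Divide by $\beta$ and replace $\alpha$ by $\alpha/(mpL)$. By a union bound, it suffices to estimate one symmetric matrix $M$, with $\|M\|_\infty\le1$, from products $Mz$ known within $1/(N\tau)$ per entry.

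For a large absolute constant $C_0$, set

$$
\Lambda=\log\frac{2N}{\varepsilon\alpha},\quad
\ell=\Big\lceil\log_2\frac{2N}\varepsilon\Big\rceil,\quad
\eta=\frac\varepsilon{5000},\quad
s=\frac{C_0\ell\Lambda}{\eta^4},\quad
\zeta=\frac{\eta^2}s.
$$

Apply batches $\nu=0,1,2$ in this order. Each has $n_g=\lceil80/\zeta\rceil$ groups and $n_r$ rounds, where $n_r$ is the least odd integer above $C_0\Lambda$. Since $\ell\le2\Lambda$, the total $\tau=3n_gn_r$ satisfies (2).

Call an event *likely* if it fails with probability at most $2Ne^{-C_0\Lambda/35}$, under the stated conditioning. We use $O(N^2\ell)$ likely events. For large $C_0$, they all hold with probability at least $1-\alpha$.

*Step 1: column estimates.* Fix a batch and a row $i$. Put $a_j=M_{ij}/\omega_j$ and

$$
Y=\sum_j\min\{1,a_j^2/\zeta^2\}.
$$

Since $\int_0^1\min\{1,w^2/u^2\}\,du\le2|w|$, we have $\mathbb EY\le2/\zeta$. By (C1), $Y\le5/\zeta$ is likely. Condition on such labels.

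In one round, let $z$ be the probe of the group containing $j$. Then

$$
N\sigma_j(Mz)_i=a_j+\sigma_j\sum_k\sigma_ka_k,
$$

where $k$ ranges over the other members of that group. A union bound controls the probability that some such $k$ has $|a_k|>\zeta$. Chebyshev's inequality controls the probability that the remaining terms sum to more than $\zeta/2$ in absolute value. These two probabilities total at most $4Y/n_g\le1/4$.

By Hoeffding's inequality, it is likely that more than half of the rounds give $a_j$ within $\zeta/2$. Measurement errors add at most $1/\tau\le\zeta/2$. Multiplying the median over the rounds by $\omega_j$ therefore gives matrices $M^{(\nu)}$ with

$$
|M^{(\nu)}_{ij}-M_{ij}|\le\zeta\omega_j^{(\nu)}\qquad\text{for all }i,j,\nu.
$$

For each level $h\in\{2^{-1},\dots,2^{-\ell}\}$, let $\kappa=\min\{1,sh\}$. Since $h>\varepsilon/(4N)$, we have $\kappa\ge1/N$. Let $S_\nu$ be diagonal, with $j$th entry $1/\kappa$ if $U_j^{(\nu)}\le\kappa$ and zero otherwise. Then $\mathbb ES_\nu=I$, and

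$$
|M^{(\nu)}_{ij}-M_{ij}|\le\eta^2h\qquad\text{whenever }(S_\nu)_{jj}\ne0. \tag{7}
$$

We suppress the dependence on $h$ where possible.

*Step 2: layers and their normalization.* Apply the 1-Lipschitz function

$$
\phi_h(w)=\operatorname{sign}(w)\min\{\max\{|w|-h,0\},h\}
$$

entrywise. The entries of $M-\sum_h\phi_h(M)$ have modulus at most $2^{-\ell}$, so

$$
\Big\|M-\sum_h\phi_h(M)\Big\|\le\varepsilon/2. \tag{8}
$$

Let $n_i(t)=h\,\#\{j:|M_{ij}|>th\}$. From batch 0, compute

$$
\hat n_i=h\sum_{j:\ |M^{(0)}_{ij}|>3h/8}(S_0)_{jj},\qquad r_i=2\hat n_i+2/\ell.
$$

By (7), $\hat n_i$ lies between the sums $h\sum_{j:|M_{ij}|>th}(S_0)_{jj}$ for $t=1/2$ and $t=1/4$. Each of these has mean $n_i(t)$. It is deterministic if $\kappa=1$, and otherwise has independent terms in $[0,1/s]$. By (C1), it is likely that

$$
\max\{n_i(1/2),1/\ell\}\le r_i\le4n_i(1/4)+4/\ell.
$$

Summing a geometric series gives $\sum_hn_i(1/4)\le8\sum_j|M_{ij}|\le8$. Hence the matrices $R_h=\operatorname{diag}(r_i)$ satisfy

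$$
\sum_hR_h\preceq36I. \tag{9}
$$

Fix $h$, put $\mu=h\ell$, and define

$$
X=R_h^{-1/2}\phi_h(M)R_h^{-1/2},\qquad
P_{ij}=\begin{cases}h/\sqrt{r_ir_j}&\text{if }|M_{ij}|>h/2,\\0&\text{otherwise.}\end{cases}
$$

The $i$th row of $R_h^{1/2}PR_h^{1/2}$ sums to $n_i(1/2)\le r_i$. The Schur test and the bound $r_i\ge1/\ell$ give

$$
|X|\le P,\qquad\|P\|\le1,\qquad P_{ij}\le\mu,\qquad\|Pe_j\|^2\le\mu. \tag{10}
$$

For $\nu=1,2$, let $X_\nu=R_h^{-1/2}\phi_h(M^{(\nu)})R_h^{-1/2}$. In a column selected by $S_\nu$, an entry with $|M_{ij}|\le h/2$ vanishes in both $X$ and $X_\nu$. Thus (7) gives

$$
|(X_\nu-X)S_\nu^{1/2}|\le\eta^2PS_\nu^{1/2}. \tag{11}
$$

The estimator is

$$
K=X_1S_1X_2S_2X_2^\top,\qquad
\hat X_h=\Big(\frac{K+K^\top}2\Big)^{1/3},\qquad
\hat M=\sum_hR_h^{1/2}\hat X_hR_h^{1/2}, \tag{12}
$$

where we take the real symmetric cube root. This requires one eigendecomposition per level.

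*Step 3: sampled products.* Condition on batch 0 and its measurement errors. This fixes $X$ and $P$, and leaves $S_1,S_2$ independent with their original laws.

Suppose $F$ and $G$ are independent of $S_\nu$ and have $N$ columns and at most $N$ rows. Suppose also that their norms are at most $2$ and their columns have norm at most $2\sqrt\mu/\eta$. Then it is likely that

$$
\|F(S_\nu-I)G^\top\|\le\eta. \tag{13}
$$

This is trivial if $\kappa=1$. Otherwise $\kappa=C_0\Lambda\mu/\eta^4$, and (13) follows from (C2) with $b=4\eta^2/(C_0\Lambda)$ and $v=16\eta^2/(C_0\Lambda)$.

Let $Z=X(X^2+\eta^2I)^{-1/2}$, which is symmetric. By (10), each of the matrices

$$
Z,\qquad X,\qquad P,\qquad e_i^\top X/\sqrt\mu,\qquad e_i^\top P/\sqrt\mu
$$

has norm at most $1$ and columns of norm at most $\sqrt\mu/\eta$. Apply (13) to all pairs from this list, for $\nu=1,2$. In particular,

$$
\|ZS_\nu^{1/2}\|\le\sqrt2,\qquad\|PS_\nu^{1/2}\|\le\sqrt2. \tag{14}
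$$

It also follows that $ZS_2X$ and $H=S_2^{1/2}P$ have norm at most $2$ and columns of norm at most $2\sqrt\mu$.

Now condition on $S_2$, and apply (13) with $\nu=1$ to the pairs $(Z,ZS_2X)$ and $(H,H)$. Together with $\|X(S_2-I)Z\|\le\eta$ and $\|H\|^2\le2$, this gives

$$
\|ZS_1XS_2Z-ZXZ\|\le2\eta,\qquad\|S_1^{1/2}PS_2^{1/2}\|\le\sqrt3. \tag{15}
$$

*Step 4: the cube.* Let $v$ be any unit vector, and put $w=(X^2+\eta^2I)^{1/2}v$. Then $Xv=Zw$ and $\|w\|\ge\eta$. By (15),

$$
|v^\top(XS_1XS_2X-X^3)v|\le2\eta\|w\|^2.
$$

Write

$$
v^\top XS_1XS_2Xv=(S_1^{1/2}Xv)^\top\,(S_1^{1/2}XS_2^{1/2})\,(S_2^{1/2}Xv).
$$

By (10), (14) and (15), the three factors have norms at most $\sqrt2\|w\|$, $\sqrt3$ and $\sqrt2\|w\|$.

The number $v^\top Kv$ is obtained by replacing $X$ in these factors with $X_1^\top$, $X_2$ and $X_2^\top$. By (11), the factors change by at most $\sqrt2\eta^2$, $\sqrt3\eta^2$ and $\sqrt2\eta^2$. Each change is at most $\eta$ times the corresponding norm bound. The product therefore changes by at most $2\sqrt3((1+\eta)^3-1)\|w\|^2\le14\eta\|w\|^2$. We conclude that

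$$
|v^\top(\hat X_h^3-X^3)v|\le16\eta\,(\|Xv\|^2+\eta^2)\qquad\text{for every unit }v. \tag{16}
$$

*Step 5: the cube root.* We need a relative form of a known perturbation inequality for odd powers [20]. Let $\Delta=\hat X_h-X$, and let $v$ be a unit eigenvector of $\Delta$ whose eigenvalue has modulus $\|\Delta\|$. Put $\xi=\|Xv\|$ and $\hat\xi=\|\hat X_hv\|$. The identity

$$
\hat X_h^3-X^3=\hat X_h^2\Delta+\hat X_h\Delta X+\Delta X^2
$$

gives

$$
|v^\top(\hat X_h^3-X^3)v|\ge\|\Delta\|(\hat\xi^2+\xi^2-\hat\xi\xi)\ge\tfrac12\|\Delta\|(\hat\xi^2+\xi^2).
$$

Suppose $\|\Delta\|>2\eta$. Since $\hat\xi+\xi\ge\|\Delta\|$, we have $\eta^2\le\hat\xi^2+\xi^2$. The right side of (16) is then at most $32\eta(\hat\xi^2+\xi^2)$. So in all cases $\|\Delta\|\le64\eta$.

Finally, (9) and (12) give, for every unit $v$,

$$
\Big|v^\top\Big(\hat M-\sum_h\phi_h(M)\Big)v\Big|\le64\eta\sum_hv^\top R_hv\le2304\eta<\varepsilon/2.
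$$

Together with (8), this proves $\|\hat M-M\|\le\varepsilon$. ∎

### Proof of Corollary 1

Apply $u_0$ uniform on $[-1,1]^{Nm}$, followed by $2\delta$ zeros. Then apply the $m\tau$ impulses of Theorem 1, each followed by $\delta$ zeros.

We first find a recurrence, as in Wiedemann's method [21]. Let $\mathcal O$ be the unobservable subspace, and let $q$ be the monic polynomial of least degree with $q(A)x_1\in\mathcal O$. It divides the minimal polynomial of $A$. A polynomial $f$ of degree at most $\delta$ satisfies $f(A)x_1\in\mathcal O$ exactly when

$$
\sum_jf_jy_{1+k+j}=0,\qquad k=0,\dots,\delta-1.
$$

Hence the data determine $q$.

The minimal polynomial has finitely many monic divisors $f$. If $f(A)\operatorname{im}B\not\subset\mathcal O$, the condition $f(A)(Ax_0+Bu_0)\in\mathcal O$ confines $u_0$ to a set of measure zero. Almost surely, therefore, $q(A)\operatorname{im}B\subset\mathcal O$, and so $q(A)x_t\in\mathcal O$ for all $t\ge1$.

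It follows that $\delta$ consecutive outputs under zero input determine the entire subsequent free response. For an impulse at time $t$, we thus know $CA^kx_t$ and $CA^kx_{t+1}$ for all $k$. This gives

$$
M_0u_t=y_t-Cx_t,\qquad M_{k+1}u_t=CA^kx_{t+1}-CA^{k+1}x_t,
$$

which are the data required by Theorem 1.

Predict by adding the estimated forced response to the known free response from $x_T$. The error is at most $\sum_{k<L}\|\hat M_k-M_k\|\,\|\bar u\|$. By (3), $\|\hat M_k-M_k\|\le\sqrt{mp}\,\beta\varepsilon$, and (4) follows. ∎

### Proof of Corollary 2

Dividing $u_t$ and $y_t$ by $\lambda^t$ replaces $M_k$ with $\lambda^{-k}M_k$. After adjusting $g$, we may therefore assume $\lambda=1$ and $\rho<1$.

Choose $L$ with $c\rho^L/(1-\rho)\le\varepsilon/2$, and put $\beta=cg^L$. Take the probes of Theorem 1 for accuracy $\varepsilon/(2L\beta\sqrt{mp})$. Apply the impulses, in the order of the probes, at times $t_0,2t_0,\dots$, where $t_0\ge L$.

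Each impulse has norm at most $\sqrt N$. The initial state and the earlier impulses thus change each recorded output by at most $c\sqrt N\rho^{t_0}/(1-\rho)$. This is at most $\beta/(N\tau)$ for some $t_0=O(\log(N\tau))$, and these errors depend only on probes already applied. Theorem 1 now shows that $\hat G(z)=\sum_{k<L}\hat M_kz^{-k}$ has the required accuracy. The length is $(m\tau+1)t_0=O(\log^4(N/\alpha))$. ∎

### Proof of Theorem 2

*Case 1.* Run the input rule on $\frac12\Pi_0$. By (V), some $v\in[-1,1]^N$ is orthogonal to $\mathbf 1$ and to all $T$ inputs, with $\|v\|^2\ge N/2$. Both matrices

$$
M_\pm=\tfrac12\Pi_0\pm\frac{vv^\top}{2N}
$$

are Laplacians with diagonal entries at most $1/2$, so $\|M_\pm\|_\infty\le1$. They produce the same data, and $\|M_+-M_-\|\ge1/2$. No estimate is within $1/40$ of both.

In the other two cases we draw $M$ at random. A fixed $M$ with the claimed property then exists by averaging.

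*Case 2.* We may take $T=\lfloor\frac1{64}\sqrt{N/\log N}\rfloor$. Let $\Pi$ project onto the span of the inputs. Each $\Pi_{ii}$ has the $\mathrm{Beta}(T/2,(N-T)/2)$ law, so $\max_i\Pi_{ii}\le2T/N$ with probability $1-o(1)$. Condition on such inputs.

On symmetric matrices, the map

$$
\mathcal P(X)=X-(I-\Pi)X(I-\Pi)
$$

is an orthogonal projection, and $\|\mathcal P(X)\|_F^2\le2\|\Pi X\|_F^2$. Observing the outputs is equivalent to observing $\mathcal P(M)$.

Let $\{E_e\}$ be the orthonormal basis formed by the matrices $e_ie_i^\top$ and $(e_ie_j^\top+e_je_i^\top)/\sqrt2$ for $i<j$. Then $\|\mathcal P(E_e)\|_F^2\le4T/N$. Put $d=128T\log N$, and include each index in a set $\Omega$ independently with probability $d/N$. Define

$$
\Xi=\frac1d\sum_{e\in\Omega}g_eE_e,\qquad M=\frac14\Big(\frac{vv^\top}N+\Xi\Big),
$$

where the $g_e$ are standard Gaussian and $v$ is uniform on $\{\pm1\}^N$, all independent.

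By scalar Chernoff bounds, with probability $1-o(1)$, every row of $\Xi$ has at most $2d$ nonzero entries and $\|\Xi\|_\infty\le2$. Then $\|M\|_\infty\le1$. By (C4), $\|\Xi\|=o(1)$ with probability $1-o(1)$.

As in matrix completion [22], sampling preserves the range of $\mathcal P$. Specifically, (C3) shows that with probability at least $1-N^{-2}$ over $\Omega$, the Gaussian vector $\mathcal P(\Xi)$ has covariance at least $I/(2dN)$ on that range. Fix such an $\Omega$. The Kullback–Leibler divergence of the law of $4\mathcal P(M)$ given $v$ from the law of $\mathcal P(\Xi)$ is at most

$$
dN\,\|\mathcal P(vv^\top/N)\|_F^2\le2d\|\Pi v\|^2.
$$

Averaging over $v$, the mutual information between $v$ and the data is at most $2dT\le N/16$.

Suppose $\|\hat M-M\|\le1/40$ and $\|\Xi\|\le1/10$. Then $\|4\hat M-vv^\top/N\|\le1/5$. A unit top eigenvector $\hat v$ of $\hat M+\hat M^\top$ therefore satisfies $(\hat v^\top v)^2\ge N/2$. For a fixed unit vector, this event has probability at most $2e^{-N/4}$, by Hoeffding's inequality. Fano's inequality bounds its probability for $\hat v$ by

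$$
\frac{N/16+\log2}{N/4-\log2}=\frac14+o(1).
$$

So, with probability at least $3/4-o(1)$, the matrix $M$ is in the stated class and the estimator fails.

*Case 3.* Let $M=\mathbf 1(\mathbf 1+v)^\top/(2N)$, with $v$ uniform on $[-1,1]^N$. Each sample reveals only $v^\top u_t$. If $\|\hat M-M\|\le1/40$, then $2\hat M^\top\mathbf 1-\mathbf 1$ is within $\sqrt N/20$ of $v$.

Fix the random seeds of the rule and the estimator. We may assume that $T=N/2$ and that the inputs are orthonormal. Complete them to an orthonormal basis, as a function of the data. Each basis vector depends only on earlier coordinates of $v$. By Fubini's theorem, the map from $v$ to its coordinates preserves Lebesgue measure.

On success, the first $N/2$ coordinates lie in a ball of radius $\sqrt N$. Given these, the others lie in a ball of radius $\sqrt N/20$. A ball of radius $r$ in $\mathbb R^k$ has volume at most $(2\pi er^2/k)^{k/2}$. The success probability is thus at most

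$$
2^{-N}(4\pi e/20)^{N/2}=(\pi e/20)^{N/2}<1/2.\qquad∎
$$

### Proof of Theorem 3

*Statement 1.* If $y_0=0$, then $d_0=0$, and we apply zero input. Otherwise choose a unit vector $w$ with $\bar Bw\ne0$. For each probe $z$ in turn, apply $u_t=(\|y_0\|/\sqrt N)\,z\otimes w$. The identity

$$
y_{t+1}-(I\otimes\bar A)y_t=(W\otimes\bar B)u_t
$$

reveals $Wz$. Since $W_{ii}\le b$, we have $\|W\|_\infty\le2b$. For a small constant $\epsilon_1$, Theorem 1 with $m=p=L=1$ gives a symmetric $\hat W$ with $\|\hat W-W\|\le\epsilon_1a$, with probability at least $1-1/N$. This takes $\tau=O(\log^3N)$ steps. During these steps $\|u_t\|\le b\|d_0\|$, so $\|d_t\|\le e^{O(\tau)}\|d_0\|$.

Replace $\hat W$ by $\Pi_0\hat W\Pi_0$. Then $E=\hat W^+W-\Pi_0$ has norm at most $\epsilon_1/(1-\epsilon_1)$. By stabilizability, there are $F$ and an invertible $Q$ with $\|Q(\bar A+\bar BF)Q^{-1}\|<1$. From time $\tau$ on, apply $u_t=(\hat W^+\otimes F)y_t$. This gives

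$$
d_{t+1}=\big(I\otimes(\bar A+\bar BF)+E\otimes\bar BF\big)d_t.
$$

For small $\epsilon_1$, this map contracts the norm $\|(I\otimes Q)d\|$ by a factor $\theta<1$ independent of $N$. The claim follows.

*Statement 2.* We embed the tridiagonal worst case of first-order optimization [23] in a graph with nonnegative weights. Let $\rho$ be the spectral radius of $\bar A$. For $\sigma\in(0,1)$, define $q\in(0,1)$ by

$$
\frac q{1+q^2}=\frac{\sigma(b-a)}{2(a+b)}.
$$

As $\sigma\to1$, $q$ tends to $(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$. Fix $\sigma$ with $q\rho>1$.

Put $k=\lfloor c\sqrt N\rfloor$ and $s=\lceil(mk+1)/(1-\sigma)\rceil$, with $c>0$ small enough that $(k+1)s\le N$ for large $N$. Choose disjoint sets $V_0,\dots,V_k$ of $s$ agents each, with indicator vectors $\mathbf 1_j$. We will choose $v_j\in[-1,1]^N$, supported on $V_j$, with $v_j\perp\mathbf 1$ and $\|v_j\|^2=\sigma s$.

Let $P$ be the identity on the agents outside these sets. On their union, let

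$$
P=\frac1{2s}\Big(\mathbf 1_0\mathbf 1_0^\top+\mathbf 1_k\mathbf 1_k^\top+\sum_{|i-j|=1}(\mathbf 1_i\mathbf 1_j^\top+v_iv_j^\top)\Big).
$$

Then $P$ is symmetric and nonnegative, with row sums one. Hence

$$
W=\frac{a+b}2\Pi_0-\frac{b-a}2\Big(P-\frac{\mathbf 1\mathbf 1^\top}N\Big)
$$

has zero row sums and off-diagonal entries at most $-a/N$. It is the Laplacian of a connected graph, with nonzero eigenvalues in $[a,b]$.

Choose a unit $\xi$ with $\|\bar A^k\xi\|\ge\rho^k$, and put $x_0=(W^+v_0)\otimes\xi$. The outputs are

$$
y_t=v_0\otimes\bar A^t\xi+\sum_{i<t}(W\otimes\bar A^{t-1-i}\bar B)u_i.
$$

We choose $v_j$ after seeing $u_0,\dots,u_{j-1}$, and make it orthogonal to all $m$ channels of these inputs. There are at most $mk+1$ constraints, so (V) followed by scaling down provides such a vector. The term containing $u_i$ then involves only $v_0,\dots,v_{i+1}$. Thus $y_t$ involves only $v_0,\dots,v_t$. Since the controller is deterministic, the construction is well defined and agrees with its run on the final pair $(W,x_0)$.

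On the span of the $v_j$, the matrix $W$ acts as the $(k+1)\times(k+1)$ tridiagonal matrix

$$
\mathsf T=\frac{a+b}{2(1+q^2)}\operatorname{tridiag}(-q,\,1+q^2,\,-q).
$$

Cramer's rule gives

$$
(\mathsf T^{-1})_{k0}=\frac{2(1+q^2)}{a+b}\,\frac{q^k}{\sum_{i=0}^{k+1}q^{2i}}\ge\frac{2(1-q^2)}{a+b}\,q^k.
$$

The vector $v_k$ is orthogonal to $\mathbf 1$ and to every channel of the inputs before time $k$. Therefore

$$
(v_k^\top\otimes I)d_k=\sigma s\,(\mathsf T^{-1})_{k0}\,\bar A^k\xi.
$$

Since $0<\|d_0\|\le\sqrt{\sigma s}/a$, we obtain

$$
\frac{\|d_k\|}{\|d_0\|}\ge\frac{2a(1-q^2)}{a+b}(q\rho)^k\ge e^{c_2\sqrt N}
$$

for some $c_2>0$ and all large $N$. ∎

## References

[1] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, 2005.

[2] Y. Yu, S. Talebi, H. J. van Waarde, U. Topcu, M. Mesbahi, and B. Açıkmeşe, "On controllability and persistency of excitation in data-driven control: Extensions of Willems' fundamental lemma," arXiv:2102.02953, 2021.

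[3] H. J. van Waarde, "Beyond persistent excitation: Online experiment design for data-driven modeling and control," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[4] C. Amo Alonso, F. Yang, and N. Matni, "Data-driven distributed and localized model predictive control," *IEEE Open J. Control Syst.*, vol. 1, 2022.

[5] Y. Li and M. K. Camlibel, "Data-driven synchronization for network systems with noiseless data," arXiv:2512.06136, 2025.

[6] J. Bento, M. Ibrahimi, and A. Montanari, "Learning networks of stochastic differential equations," in *Adv. Neural Inf. Process. Syst.*, 2010.

[7] S. Fattahi, N. Matni, and S. Sojoudi, "Learning sparse dynamical systems from a single sample trajectory," in *IEEE Conf. Decision Control*, 2019.

[8] A. Jambulapati, K. Shiragur, and A. Sidford, "Efficient structured matrix recovery and nearly-linear time algorithms for solving inverse symmetric M-matrices," arXiv:1812.06295, 2018.

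[9] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford, "Single pass spectral sparsification in dynamic streams," in *IEEE Symp. Found. Comput. Sci.*, 2014.

[10] Y. Chen, S. Khanna, and H. Li, "On weighted graph sparsification by linear sketching," in *IEEE Symp. Found. Comput. Sci.*, 2022.

[11] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," in *Int. Colloq. Automata Lang. Program.*, 2002.

[12] A. Andoni, R. Krauthgamer, and K. Onak, "Streaming algorithms via precision sampling," in *IEEE Symp. Found. Comput. Sci.*, 2011.

[13] P. Drineas, R. Kannan, and M. W. Mahoney, "Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication," *SIAM J. Comput.*, vol. 36, 2006.

[14] J. Coulson, J. Lygeros, and F. Dörfler, "Data-enabled predictive control: In the shallows of the DeePC," in *Eur. Control Conf.*, 2019.

[15] K. You and L. Xie, "Network topology and communication data rate for consensusability of discrete-time multi-agent systems," *IEEE Trans. Autom. Control*, vol. 56, 2011.

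[16] W. Wu, J. Chen, M. R. Jovanović, and T. T. Georgiou, "Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm," arXiv:2409.19882, 2024.

[17] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," in *Conf. Learn. Theory*, 2021.

[18] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[19] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, vol. 3, 1981.

[20] D. Jocić and F. Kittaneh, "Some perturbation inequalities for self-adjoint operators," *J. Operator Theory*, vol. 31, 1994.

[21] D. H. Wiedemann, "Solving sparse linear equations over finite fields," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[22] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, vol. 9, 2009.

[23] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
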